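# Nesting inner power Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

The question of when the inner powers $\psi^\lambda$ of a completely monotone Archimedean generator can be nested is studied. The sufficient nesting condition depends only on the ratio of the exponents. It is shown that the possible sets of admissible ratios are exactly the closed multiplicative subsemigroups of $(0,\infty)$ containing one. For each such set, a generator is constructed for which every ratio in the set yields a copula for all sector sizes, while every other ratio fails already in dimension three. An arithmetic nesting rule is also found in a classical family: for Joe's generator with parameter at least two, nesting is possible for all sector sizes if and only if the exponent of the child is an integer multiple of that of the parent. Finally, a criterion for the usual monotone nesting rule is given and applied to ten standard families.

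**Keywords**

Nested Archimedean copulas, inner power families, Bernstein functions, conformal mapping, Sibuya distribution

## 1 Introduction

Nested Archimedean copulas allow the dependence within a sector to differ from the dependence between sectors. The generators involved have to be compatible. By McNeil (2008), a parent $\psi_0$ and a child $\psi_1$ are compatible if $(\psi_0^{-1}\circ\psi_1)'$ is completely monotone, and the standard sampling algorithms rest on this condition. Within most familiar families, it amounts to ordering the two parameters.

There are two classical ways of turning a single generator $\psi$ into a family. For the outer powers $\psi(t^{1/\beta})$, Hofert (2008) showed that ordering the parameters is sufficient for every completely monotone $\psi$. For the inner powers $\psi(t)^\lambda$, he gave a pair of powers of an Ali-Mikhail-Haq generator which violates the condition, and pointed out that no general result was available. Later work includes the construction of compatible generators from Lévy subordinators by Hering, Hofert, Mai, Scherer (2010), conditions of finite order by Rezapour (2015), and further outer power constructions by Górecki, Hofert, Okhrin (2021). To our knowledge, the question on inner powers has remained open.

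We determine how much can be said in general. The ratios $\lambda_1/\lambda_0$ for which $\psi^{\lambda_0}$ and $\psi^{\lambda_1}$ satisfy McNeil's condition form a closed semigroup containing one. Theorem 3.1 shows that there is no other restriction. For instance, there is a generator whose inner powers can be nested precisely when the ratio is a sum of two integer squares, and another whose admissible ratios in $[1/4,1/2]$ form a Cantor set. In a fixed dimension, McNeil's condition is in general not necessary, see Hofert, Pham (2013). For our generators, however, every excluded ratio fails to give even a trivariate copula, so no weaker condition can admit it.

Such behavior is not confined to constructed generators. Theorem 4.1 shows that for Joe's generator $1-(1-e^{-t})^{1/\vartheta}$ with $\vartheta\ge2$, the admissible ratios are exactly the positive integers. This gives new nested copulas of arbitrary dimension.

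Two ideas are borrowed from iteration theory. First, translations of a domain into itself correspond to commuting holomorphic self-maps, see Cowen (1981) and Contreras, Díaz-Madrigal, Gumenyuk (2023), Theorem 3.1. We add a choice of domain for which every other translation destroys concavity on the real axis. Second, the infinitesimal generators of composition semigroups of Bernstein functions are known from branching processes, see Silverstein (1968) and Gumenyuk, Hasebe, Pérez (2022). The criterion in Theorem 3.3 is an application of that description. A realization problem similar in spirit to ours, for decomposability semigroups of distributions, was studied by Il'inskii (1978).

Section 2 introduces nesting sets and two necessary conditions. Section 3 contains the classification and the criterion for monotone rules. Section 4 treats Joe's generator, Section 5 treats the other standard families, and Section 6 concludes.

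## 2 Nested Archimedean copulas and inner powers

### 2.1 Nesting sets

A function $q$ on $(0,\infty)$ is *completely monotone* if $(-1)^kq^{(k)}\ge0$ for all $k\in\mathbb N_0$. By Bernstein's Theorem, these are the Laplace transforms of positive measures on $[0,\infty)$. A *Bernstein function* is a nonnegative function with completely monotone derivative. We use the following facts, see Schilling, Song, Vondraček (2012), Chapters 1, 3, and 6.

**Lemma 2.1**

(1) Completely monotone functions are closed under finite pointwise limits. Bernstein functions are closed under finite pointwise limits and under composition.

(2) If $q$ is a Bernstein function, then $e^{-\lambda q}$ is completely monotone for every $\lambda>0$.

(3) Suppose that $q:(0,\infty)\to(0,\infty)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into itself. Then $q$ is a Bernstein function, and $\arg q(z)\le\arg z$ on the upper half-plane.

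Let $\Psi_\infty$ be the class of continuous, completely monotone functions $\psi:[0,\infty]\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. For $\psi\in\Psi_\infty$, put $\varphi=-\log\psi$. This is a smooth bijection of $(0,\infty)$ with $\varphi'>0$. We call $\psi$ *infinitely divisible* if $\varphi$ is a Bernstein function. In this case $\psi^\lambda\in\Psi_\infty$ for all $\lambda>0$.

Throughout, $\psi_i=\psi^{\lambda_i}$ with $\lambda_i>0$ for $i\in\{0,1\}$, and $r=\lambda_1/\lambda_0$. Then $\psi_0^{-1}\circ\psi_1$ equals

$$g_r(t)=\varphi^{-1}(r\varphi(t)),$$

and the nested structure with one sector of size $d\ge2$ is

$$C_d(u_0,\dots,u_d)=\psi_0\Big(\psi_0^{-1}(u_0)+g_r\Big(\sum_{j=1}^d\psi_1^{-1}(u_j)\Big)\Big).$$

In particular, $C_2$ is trivariate. Since $C_d$ is a margin of $C_{d+1}$, failure for one sector size implies failure for all larger ones. The following is a special case of the results of McNeil (2008).

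**Theorem 2.2 (McNeil)**
If $\psi_0,\psi_1\in\Psi_\infty$ and $g_r$ is a Bernstein function, then $C_d$ is a copula for every $d\ge2$.

We define the *nesting set* of $\psi$ by

$$N(\psi)=\{r\in(0,\infty): g_r\text{ is a Bernstein function}\}.$$

### 2.2 Necessary conditions

**Lemma 2.3**
Let $\psi\in\Psi_\infty$ be infinitely divisible.

(a) If $\varphi(t)=o(t)$ as $t\to\infty$ and $C_2$ is a copula, then $g_r$ is concave.

(b) If $e^t\psi(t)$ has a limit in $(0,\infty)$ as $t\to\infty$ and $C_d$ is a copula for every $d\ge2$, then $\exp(-\lambda_0g_r)$ is completely monotone.

**Proof**
If $C_d$ is a copula, then $\psi_0(s+g_r(t_1+\dots+t_d))$ is a joint survival function in $(s,t_1,\dots,t_d)$.

For Part (a), its mixed third derivative is nonpositive, so

$$\psi_0'''(x)g_r'(t)^2+\psi_0''(x)g_r''(t)\le0,\qquad x>g_r(t).$$

Suppose that $g_r''(t)>0$ for some $t$. Then $\psi_0'''\le-\kappa\psi_0''$ on a half-line for some $\kappa>0$, so $\psi_0''(x)=O(e^{-\kappa x})$. Integrating twice from infinity gives $\psi_0(x)=O(e^{-\kappa x})$, which contradicts $\varphi(x)=o(x)$.

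For Part (b), the $d$-th forward differences of $t\mapsto\psi_0(s+g_r(t))/\psi_0(s)$, multiplied by $(-1)^d$, are nonnegative for every $s$ and $d$. This property passes to the limit $s\to\infty$, which is the smooth function $\exp(-\lambda_0g_r)$. □

Complete monotonicity can be ruled out from an expansion at infinity.

**Lemma 2.4**
Let $q$ be completely monotone with $q(t)=\sum_{j=1}^lc_je^{-x_jt}+o(e^{-x_lt})$ as $t\to\infty$, where $0\le x_1<\dots<x_l$. Then $c_j\ge0$ for all $j$.

**Proof**
Let $\nu$ be the measure with Laplace transform $q$. The convergence $e^{x_1t}q(t)\to c_1$ forces $\nu([0,x_1))=0$ and $\nu(\{x_1\})=c_1$. Remove this atom and repeat the argument. □

## 3 The possible nesting sets

### 3.1 Every closed semigroup containing one occurs

**Theorem 3.1**
For $S\subseteq(0,\infty)$, the following are equivalent.

(a) $S=N(\psi)$ for some $\psi\in\Psi_\infty$.

(b) $S$ is a closed subset of $(0,\infty)$ which contains one and is closed under multiplication.

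(c) There is an infinitely divisible $\psi\in\Psi_\infty$ with $N(\psi)=S$ and the following property. If $\lambda_1/\lambda_0\in S$, then $C_d$ is a copula for every $d\ge2$. If $\lambda_1/\lambda_0\notin S$, then $C_d$ is not a copula for any $d\ge2$.

**Proof**
Clearly, (c) implies (a). We have $g_1(t)=t$ and $g_r\circ g_{r'}=g_{rr'}$, and $g_r(t)$ is continuous in $r$. Hence (a) implies (b) by Lemma 2.1 (1).

Assume (b). Put $T=\log S$ and $\Sigma=\{w\in\mathbb C:|\operatorname{Im}w|<\pi\}$. We will choose a holomorphic map $L:\Sigma\to\Sigma$ which maps the upper half of $\Sigma$ into itself and restricts to a bijection of $\mathbb R$ with $0<L'\le3/4$. Given such a map, set

$$\varphi(t)=\exp(L(\log t)),\qquad\psi=e^{-\varphi}.$$

By Lemma 2.1, $\psi$ is an infinitely divisible member of $\Psi_\infty$. Moreover, $\varphi(t)=o(t)$ as $t\to\infty$. For $r=e^s$,

$$g_r(t)=\exp(G_s(\log t)),\qquad G_s(w)=L^{-1}(L(w)+s).$$

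As $g_r(0)=0$, concavity of $g_r$ implies $tg_r'(t)\le g_r(t)$, that is, $G_s'\le1$ on $\mathbb R$. By Theorem 2.2 and Lemma 2.3 (a), it therefore suffices to choose $L$ such that

(i) $g_{e^s}$ is a Bernstein function for every $s\in T$;

(ii) for every $s\in\mathbb R\setminus T$ there is a $w\in\mathbb R$ with $G_s'(w)>1$.

*Case 1: $T\subseteq[0,\infty)$ or $T\subseteq(-\infty,0]$.* First let $T\subseteq[0,\infty)$. Write $\mathbb D(x,\varepsilon)$ for the open disc with center $x$ and radius $\varepsilon$. With $x_j=-j^2$ and $\varepsilon_j=5^{-j}$, define

$$\Omega=\bigcup_{j\in\mathbb N}\Big(\bigcup_{\tau\in T}\mathbb D(x_j+\tau,\varepsilon_j)\ \cup\ \bigcup_{\tau\ge0}\mathbb D(x_j+\tau,\varepsilon_{j+1})\Big).$$

This set contains $\mathbb R$ and is a union of discs with real centers. It is therefore symmetric about $\mathbb R$ and contracts onto $\mathbb R$ along vertical segments, so it is a simply connected domain. For $x\in\mathbb R$, let $\rho(x)=\operatorname{dist}(x,\mathbb C\setminus\Omega)\le1/5$. Since $T+T\subseteq T$,

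$$\Omega+s\subseteq\Omega\quad\text{for every }s\in T.\tag{1}$$

We claim that

$$\text{for every }s\in\mathbb R\setminus T\text{ there is an }x\in\mathbb R\text{ with }\rho(x+s)\le\rho(x)/5.\tag{2}$$

As $T$ is closed, we can choose $j$ with $\varepsilon_j\le\operatorname{dist}(s,T)$ and $2j-1\ge s+1$. The point $x_j+s+i\varepsilon_{j+1}$ lies in none of the discs, for the following reasons.

- Discs with index less than $j$ have radius less than one and center at least $x_{j-1}\ge x_j+s+1$.
- For the discs $\mathbb D(x_j+\tau,\varepsilon_j)$ with $\tau\in T$, we have $|s-\tau|\ge\varepsilon_j$.
- All remaining discs have radius at most $\varepsilon_{j+1}$.

Thus $\rho(x_j+s)\le\varepsilon_{j+1}$. Also $\rho(x_j)\ge\varepsilon_j$ because $0\in T$. This proves (2).

If $T\subseteq(-\infty,0]$, construct the domain for $-T$ and take its image under $w\mapsto-w$. Then (1) and (2) hold again.

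Let $L$ be the conformal map of $\Sigma$ onto $\Omega$ with $L(0)=0$ and $L'(0)>0$. By uniqueness, $L(\bar w)=\overline{L(w)}$. By injectivity, $L(w)$ is real if and only if $w$ is real. Hence $L$ restricts to an increasing bijection of $\mathbb R$ and maps the upper half of $\Sigma$ onto the upper half of $\Omega$.

For real $w$, the function $\zeta\mapsto L\big(w+2\log\frac{1+\zeta}{1-\zeta}\big)$ maps the unit disc conformally onto $\Omega$ and has derivative $4L'(w)$ at zero. Schwarz's Lemma and Koebe's one-quarter theorem give

$$\rho(L(w))/4\le L'(w)\le\rho(L(w)).\tag{3}$$

In particular, $0<L'\le1/5$ on $\mathbb R$.

For $s\in T$, (1) shows that $G_s$ is a holomorphic self-map of $\Sigma$ which preserves the upper half. Lemma 2.1 (3) gives (i). For $s\notin T$, take $x$ from (2) and $w=L^{-1}(x)$. By (3),

$$G_s'(w)=\frac{L'(w)}{L'(G_s(w))}\ge\frac{\rho(x)}{4\rho(x+s)}\ge\frac54,$$

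which gives (ii).

*Case 2: $T$ contains numbers of both signs.* If zero is an accumulation point of $T$, then $T$ contains a half-line starting at zero, and hence $T=\mathbb R$. We then take $L(w)=w/2$, for which every $g_r$ is linear.

Otherwise, let $\tau$ be the smallest positive and $-\tau'$ the largest negative element of $T$. Then $\tau-\tau'\in T\cap(-\tau',\tau)=\{0\}$, and it follows that $T=\tau\mathbb Z$. Take

$$L(w)=w/2+\varepsilon\sin(\pi w/\tau),$$

with $\varepsilon>0$ so small that $|L'-1/2|\le1/4$ on $\Sigma$. Then $y/4\le\operatorname{Im}L(x+iy)\le3y/4$ for $0<y<\pi$, so $L$ has the required mapping properties.

Since $L(w+2\tau)=L(w)+\tau$, the function $g_{e^s}$ is linear for $s\in T$, which gives (i). The same identity shows that $G_s(w)-w$ is periodic for every real $s$. If $G_s'\le1$ on $\mathbb R$, this periodic function is nonincreasing and therefore equals a constant $b$. Then $L(w+b)=L(w)+s$, so $L'(w+b)=L'(w)$. Thus $b\in2\tau\mathbb Z$ and $s\in T$, which gives (ii). □

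**Remark 3.2**
The examples in the introduction are the set of positive integers that are sums of two squares, and the sets $(0,1/4]\cup K\cup\{1\}$ with $K\subseteq[1/4,1/2]$ compact. The failure in Part (c) extends to every nested structure containing the parent-child pair in question, provided that each of the two nodes has at least two arguments, because $C_2$ is then a margin.

### 3.2 Monotone nesting rules

The next result identifies the generators for which it suffices to order the exponents. It is the description of branching mechanisms of Silverstein (1968), applied to the flow $(g_r)$. We include a short direct proof. Put

$$m=\frac{\varphi}{\varphi'}=\frac{\psi\log\psi}{\psi'}.$$

**Theorem 3.3**
Let $\psi\in\Psi_\infty$.

(a) $(0,1]\subseteq N(\psi)$ if and only if $m''$ is completely monotone.

(b) $[1,\infty)\subseteq N(\psi)$ if and only if $-m''$ is completely monotone.

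(c) If neither condition holds, then one is an isolated point of $N(\psi)$.

**Proof**
The function $g_r(t)$ is smooth in $(r,t)$ and satisfies $r\,\partial_rg_r=m(g_r)$. Hence $g_r''(t)/(r-1)\to m''(t)$ as $r\to1$. For $r\in N(\psi)$, the function $-g_r''$ is completely monotone. By Lemma 2.1 (1), $m''$ is completely monotone if $N(\psi)$ accumulates at one from the left, and $-m''$ is if it accumulates from the right. This proves Part (c) and both only if parts.

For the if parts, put $u(s,t)=g_{e^{-s}}(t)$ and $b=-m$ in (a), and $u(s,t)=g_{e^s}(t)$ and $b=m$ in (b), where $s\ge0$. Then $\partial_su=b(u)$, and $(-1)^{j-1}b^{(j)}\ge0$ for $j\ge2$. Let $v_k=(-1)^{k-1}\partial_t^ku$, so that $v_1>0$. For $k\ge2$, we have $v_k(0,t)=0$, and Faà di Bruno's formula gives

$$\partial_sv_k=b'(u)v_k+\sum_{j=2}^k(-1)^{j-1}b^{(j)}(u)\,\mathcal B_{k,j}(v_1,\dots,v_{k-j+1}).$$

The Bell polynomials $\mathcal B_{k,j}$ have nonnegative coefficients. If $v_1,\dots,v_{k-1}\ge0$, the sum is nonnegative, and solving this linear equation gives $v_k\ge0$. By induction, $u(s,\cdot)$ is a Bernstein function. □

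## 4 Inner powers of Joe's generator

In this section, $\vartheta>1$, $a=1/\vartheta$, $c=\vartheta-1$, and

$$h(z)=1-(1-z)^a,\qquad\psi(t)=h(e^{-t}).$$

The function $h$ is the probability generating function of the Sibuya distribution. Solving $\psi(g_r)=\psi^r$ gives

$$\exp(-g_r(t))=f(e^{-t}),\qquad f=1-(1-h^r)^\vartheta.\tag{4}$$

### 4.1 A divisibility rule

**Theorem 4.1**
Let $\psi$ be Joe's generator with parameter $\vartheta>1$, and let $\lambda_0,\lambda_1>0$.

(a) If $\lambda_1/\lambda_0\notin\mathbb N$, then $C_d$ fails to be a copula for all sufficiently large $d$. In particular, $N(\psi)\subseteq\mathbb N$.

(b) If $\vartheta\ge2$, then $N(\psi)=\mathbb N$. Hence $C_d$ is a copula for every $d\ge2$ if and only if $\lambda_1/\lambda_0\in\mathbb N$.

(c) If $\vartheta<7/5$, then $2\notin N(\psi)$.

For Part (b), we have to show that $zf'/f$ has nonnegative Taylor coefficients. A direct expansion in powers of $h$ involves $y/(1-(1-y)^\vartheta)$, which has negative coefficients for $\vartheta>2$, see Letac (2018). Instead, we embed $zf'/f$ in a system of differential equations which propagates nonnegativity from one order to the next.

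**Proof**
Write $D=z\,d/dz$. For a power series $Q$, let $Q_k$ be its $k$-th coefficient, and write $Q\succeq\tilde Q$ if $Q_k\ge\tilde Q_k$ for all $k$. In Steps 1 to 4, $r=n\in\mathbb N$.

*Step 1: the system.* Define

$$P=\frac{Dh}{h},\qquad X=\frac{Dh}{1-h}=\frac{az}{1-z},\qquad E=1-P+cX,\qquad Y=\frac{nPh^n}{1-h^n},$$

$$p=\frac{Df}{f},\qquad\xi=nP-p,\qquad\eta=cY-\xi,\qquad\delta=E-\eta.$$

All these functions are analytic at zero. We have $P_0=1$ and $p_0=n$, and the other six vanish at zero. Moreover, $\varphi'(t)=P(e^{-t})$ and $g_n'(t)=p(e^{-t})$.

Logarithmic differentiation of $P=az(1-z)^{a-1}/h$, of $Y$, and of $p=\vartheta nPh^n(1-h^n)^c/f$ gives

$$DP=PE,\qquad DY=Y(E+nP+Y),\qquad Dp=p(E+nP-cY-p)=p\delta.\tag{5}$$

Using $nP=p+\xi$ and $cY=\xi+\eta$, we obtain

$$D\xi=\xi E+p\eta,\qquad D\eta=\eta E+\xi\eta+nP\xi+cY^2.\tag{6}$$

The expansion $f=\vartheta h^n(1-\frac c2h^n+O(z^{2n}))$ yields the initial values

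$$\xi_k=\eta_k=0\ \text{ for }k<n,\qquad\xi_n=\eta_n=\tfrac12cna^n.\tag{7}$$

*Step 2: propagation for $\xi$ and $\eta$.* Let $k\ge1$, and suppose that all coefficients of $P,E,p,\xi,\eta$ of order less than $k$ are nonnegative. We claim that

$$\xi_k\ge0,\qquad\eta_k\ge0,\qquad k\eta_k\ge n\xi_k.\tag{8}$$

For $k\le n$, this follows from (7). Let $k>n$. As $h\succeq0$, the coefficients of $Y$ of order less than $k$ are nonnegative. Comparing coefficients in (6) gives $k\xi_k\ge n\eta_k$ and $k\eta_k\ge n\xi_k$. Hence $(k^2-n^2)\xi_k\ge0$, and (8) follows.

For $n=1$, we have $f=z$, $p=1$, $\xi=P-1$, and $\eta=E$. Induction with (8) therefore shows

$$P\succeq0,\qquad E\succeq0.$$

Since $P$ is analytic at every point of $[0,1)$, Pringsheim's Theorem shows that its series converges on $[0,1)$. Thus $\varphi'$ is completely monotone, and we recover the known fact that $\psi$ is infinitely divisible.

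*Step 3: an equation for $\delta$.* Now let $n\ge2$ and $\vartheta\ge2$. Put $K=X-Y$ and $W=DK-KE$. Then

$$\delta=1+(n-1)P+cK-p.$$

By (5), $D\delta=(n-1)PE+cDK-p\delta$. Substituting $p=1+(n-1)P+cK-\delta$ and using $E-\delta=\eta$, we find

$$D\delta+\delta=\delta^2+cK\eta+R,\qquad R=(n-1)P\eta+cW.\tag{9}$$

We next examine $K$ and $W$. As $a\le1/2$,

$$B=(1-h)Dh=az(1-z)^{2a-1}\succeq0.$$

Let $\sigma_j(y)=1+y+\dots+y^{j-1}$ and

$$\mu(y)=\frac y{1-y}-\frac{ny^n}{1-y^n}=\frac{y\sigma_n'(y)}{\sigma_n(y)}.$$

Then $K=P\mu(h)$, and consequently

$$K=\frac{B\,\sigma_n'(h)}{1-h^n}\succeq0,\qquad W=P\,(Dh)\,\mu'(h).$$

We have $\mu'(y)=(\sigma_n(y)^2-n^2y^{n-1})/(1-y^n)^2$. Pairing the terms $j$ and $-j$ in $\sigma_n(y)^2=y^{n-1}\sum_{|j|<n}(n-|j|)y^j$ gives

$$\mu'(y)=(1-y)^2M(y),\qquad M(y)=\frac1{(1-y^n)^2}\sum_{j=1}^{n-1}(n-j)y^{n-1-j}\sigma_j(y)^2.$$

Note that $M\succeq0$ and $M(0)=1$.

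If $n\ge3$, then $\sigma_{n-1}^2\succeq\sigma_n$, because $2n-4\ge n-1$. Hence $M\succeq\sigma_n/(1-y^n)=1/(1-y)$. We may write $M=1/(1-y)+yA(y)$ with $A\succeq0$. Since $Ph=Dh$,

$$W=PB+B^2A(h)\succeq0.\tag{10}$$

If $n=2$, write $M=1+yA(y)$ with $A\succeq0$. Then

$$R=P(\eta+cZ)+cB^2A(h),\qquad Z=(1-h)^2Dh=az(1-z)^{3a-1}.\tag{11}$$

*Step 4: the induction.* We show that $p_k,\delta_k,\xi_k,\eta_k\ge0$ for all $k$. This is clear for $k=0$. Let $k\ge1$ and assume it for all smaller orders. By Step 2, (8) holds at all orders up to and including $k$.

We claim that $R_k\ge0$. For $n\ge3$, this follows from (10). For $n=2$, by (11) it suffices to show $\eta_j+cZ_j\ge0$ for $j\le k$. This is clear if $j\le1$ or $a\le1/3$. Otherwise $0<3a-1\le a$, and

$$Z_j=-\frac{a(3a-1)}{j-1}\prod_{l=1}^{j-2}\Big(1-\frac{3a-1}l\Big)\ge-\frac{a^2}{j-1},\qquad j\ge2.$$

For $j=2$, (7) gives $\eta_2=ca^2$, which is enough. Let $3\le j\le k$. For $n=2$ we have $K=Dh/(1+h)$, so $Dh-K=hK\succeq0$. Therefore

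$$Y_j=a-K_j\ge a-a\prod_{l=1}^{j-1}\Big(1-\frac al\Big)\ge\frac{a^2(3-a)}2\ge\frac54a^2.$$

By (8), $j\eta_j\ge2\xi_j=2(cY_j-\eta_j)$. Hence

$$\eta_j\ge\frac{2cY_j}{j+2}\ge\frac{5ca^2}{2(j+2)}\ge\frac{ca^2}{j-1},$$

which proves the claim.

Since $\delta_0=0$, equation (9) now gives $(k+1)\delta_k\ge0$, and then $Dp=p\delta$ gives $kp_k\ge0$. This completes the induction. As in Step 2, the series of $p$ converges on $[0,1)$. Thus $g_n'(t)=\sum_kp_ke^{-kt}$ is completely monotone, and $\mathbb N\subseteq N(\psi)$ for $\vartheta\ge2$.

*Step 5: the excluded ratios.* Let $\vartheta>1$ and $r\notin\mathbb N$. By (4), as $z=e^{-t}\to0$,

$$\exp(-\lambda_0g_r(t))=(\vartheta a^rz^r)^{\lambda_0}\Big(\Big(\frac{h(z)}{az}\Big)^{\lambda_0r}-\frac{\lambda_0c}2a^rz^r+o(z^r)\Big).$$

The first term in the bracket is analytic at zero. Up to an error $o(z^r)$, it is a polynomial of degree at most $\lfloor r\rfloor<r$. It cannot cancel the negative term of order $z^r$, so $\exp(-\lambda_0g_r)$ is not completely monotone by Lemma 2.4. Since $e^t\psi(t)\to a$, Lemma 2.3 (b) and Theorem 2.2 give Part (a). Together with Step 4, this proves Part (b).

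Finally, expanding $Dh/h$ gives $P_2=(1-a)(5-a)/12$. For $n=2$, (7) yields

$$p_2=2P_2-ca^2=\frac{(1-a)(5-7a)}6.$$

This is negative for $1<\vartheta<7/5$, so Part (c) follows from Lemma 2.4 applied to $g_2'$. □

### 4.2 Sampling

Let $\vartheta\ge2$ and $r=n\ge2$. The algorithm of McNeil (2008) draws $V_0$ with Laplace transform $\psi_0$ and then an inner variable with Laplace transform $\exp(-V_0g_n)$. By the proof above,

$$g_n(t)=nt+\sum_{k\ge1}\frac{p_k}k(1-e^{-kt}),\qquad\sum_{k\ge1}\frac{p_k}k=(n-1)\log\vartheta,$$

where the second identity follows from (4) as $t\to\infty$. The inner variable is therefore $nV_0$ plus a compound Poisson variable with intensity $V_0(n-1)\log\vartheta$ and jump probabilities proportional to $p_k/k$.

If $\vartheta$ and $\lambda_0$ are integers, no coefficients have to be computed. Then $V_0$ is a sum of $\lambda_0$ independent Sibuya variables, and the inner variable is a sum of $V_0$ independent outputs of the following algorithm.

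**Algorithm 1**

(1) Draw $J_1,\dots,J_{\vartheta-1}$ independently and uniformly from $\{0,\dots,n-1\}$.

(2) Let $V$ be one plus the sum of $n-1+J_1+\dots+J_{\vartheta-1}$ independent variables with generating function $h$.

(3) With probability $n/V$, return $V$. Otherwise go back to (1).

Indeed, $f'=nh^{n-1}\sigma_n(h)^{\vartheta-1}$, so the proposal $V\ge n$ has generating function $Df/n^\vartheta$. One iteration thus returns $k$ with probability $n^{1-\vartheta}f_k$. The output has generating function $f$, and the expected number of iterations is $n^{\vartheta-1}$.

## 5 Examples

Table 1 covers the ten completely monotone families in Table 2 of Hofert (2008), numbered as in Nelsen (1998). Parameters giving the independence copula are omitted, except in Gumbel's family. The entries for Clayton and Gumbel are known, since their inner powers generate copulas of the same family. For family no. 19, define

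$$J(v)=\int_0^\infty\Big(e^{-s}+\frac{(s-1)v^s}{\Gamma(s+1)}\Big)\frac{ds}s,\qquad\vartheta^*=\exp\Big(1+\inf_{v>0}J(v)\Big).$$

| Family | $\vartheta$ | $\psi(t)$ | $N(\psi)$ |
|---|---|---|---|
| 1 (Clayton) | $(0,\infty)$ | $(1+t)^{-1/\vartheta}$ | $(0,1]$ |
| 3 (Ali-Mikhail-Haq) | $(0,1)$ | $(1-\vartheta)/(e^t-\vartheta)$ | $\{1\}$ |
| 4 (Gumbel) | $[1,\infty)$ | $\exp(-t^{1/\vartheta})$ | $(0,\infty)$ |
| 5 (Frank) | $(0,\infty)$ | $-\log(1-(1-e^{-\vartheta})e^{-t})/\vartheta$ | $\{1\}$ |
| 6 (Joe) | $(1,\infty)$ | $1-(1-e^{-t})^{1/\vartheta}$ | contained in $\mathbb N$; equal to $\mathbb N$ if $\vartheta\ge2$ |
| 12 | $[1,\infty)$ | $(1+t^{1/\vartheta})^{-1}$ | $(0,1]$ |
| 13 | $(1,\infty)$ | $\exp(1-(1+t)^{1/\vartheta})$ | $(0,1]$ |
| 14 | $[1,\infty)$ | $(1+t^{1/\vartheta})^{-\vartheta}$ | $(0,1]$ |
| 19 | $(0,\infty)$ | $\vartheta/\log(t+e^\vartheta)$ | $(0,1]$ if $\vartheta\le\vartheta^*$; otherwise one is isolated |
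| 20 | $(0,\infty)$ | $(\log(t+e))^{-1/\vartheta}$ | $(0,1]$ |

**Table 1** Nesting sets for the inner powers of standard generators.

**Theorem 5.1**
The entries of Table 1 hold, and $1\le\vartheta^*<\infty$.

**Proof**
Write $a=1/\vartheta$. For no. 4, every $g_r$ is linear, and no. 6 is Theorem 4.1.

For nos. 3 and 5, $\varphi(t)/t$ has different limits in $(0,\infty)$ at zero and at infinity. Hence $g_r(t)/t\to r$ at both ends. If $g_r$ is concave, then $g_r(t)/t$ is monotone, so $g_r(t)=rt$. This makes $\varphi(t)/t$ invariant under $t\mapsto rt$. As its two limits differ, $r=1$.

In the remaining families, $m$ is not affine. If $N(\psi)$ contained $(0,1]$ and a number greater than one, it would equal $(0,\infty)$, and Theorem 3.3 would give $m''=0$. So $(0,1]\subseteq N(\psi)$ already implies equality.

For no. 1, $m''(t)=1/(1+t)$. For no. 13, $m''(t)=(1-a)(1+t)^{-1-a}$. Both functions are completely monotone.

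For nos. 12 and 14, $g_r(t)=q(t^a)^{1/a}$ with $q(\zeta)=(1+\zeta)^r-1$. For $r\le1$, Lemma 2.1 (3) gives $0<\arg q(z^a)\le a\arg z$ on the upper half-plane. A second application of that lemma shows that $g_r$ is a Bernstein function.

For no. 19, put $x=t+e^\vartheta>1$ and $\ell=\log x$. Then $m=x\ell\log(\ell/\vartheta)$ and

$$m''=\frac1x\Big(1-\log\vartheta+\log\ell+\frac1\ell\Big).$$

We insert

$$\log\ell=\int_0^\infty(e^{-s}-x^{-s})\frac{ds}s,\qquad\frac1\ell=\int_0^\infty x^{-s}\,ds,\qquad x^{-1-s}=\int_0^\infty\frac{e^{-xv}v^s}{\Gamma(s+1)}\,dv.$$

For $s\le1$, the quotient $|e^{-s}-v^s/\Gamma(s+1)|/s$ is bounded by a constant times $(1+v)(1+|\log v|)$. For $s\ge1$, the terms are separately integrable. Fubini's Theorem therefore gives

$$m''=\int_0^\infty e^{-xv}\big(1-\log\vartheta+J(v)\big)\,dv.$$

By uniqueness of Laplace transforms and continuity of $J$, the function $m''$ is completely monotone if and only if $\vartheta\le\vartheta^*$. Since $m''>0$, the function $-m''$ never is. Theorem 3.3 gives the entry.

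Clearly $\vartheta^*<\infty$, and it remains to show $J\ge-1$. Let $v\le1$. The integrand of $J$ is nonnegative for $s\ge1$. For $s<1$, convexity gives $\Gamma(1+s)\ge1+\Gamma'(1)s\ge1-s$, so the integrand is at least $(e^{-s}-1)/s\ge-1$. For $v\ge1$,

$$vJ'(v)=\int_0^\infty\frac{v^s}{\Gamma(s)}\,ds-\int_1^\infty\frac{v^{s-1}}{\Gamma(s)}\,ds>0.$$

Thus $J\ge-1$ everywhere and $\vartheta^*\ge1$. Finally, no. 20 has the same function $m$ as no. 19 with $\vartheta=1$. □

## 6 Conclusion

The nesting theorem for outer powers has no counterpart for inner powers beyond the semigroup property. Every closed multiplicative semigroup containing one is the exact set of admissible ratios of some generator, simultaneously for all sector sizes. For Joe's generator with $\vartheta\ge2$, the ratios admissible for all sector sizes are the positive integers, and the inner distributions have an explicit compound Poisson form.

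Two entries of Table 1 remain incomplete. We have not determined the full nesting set of family no. 19 for $\vartheta>\vartheta^*$, nor that of Joe's family for $1<\vartheta<2$. Theorem 4.1 (c) shows that the bound $\vartheta\ge2$ for $N(\psi)=\mathbb N$ cannot be lowered below $7/5$.
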